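# Residual variance and the signal-to-noise ratio with elliptical predictors and arbitrary unknown covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dicker (2012) showed that the residual variance, the signal strength and the signal-to-noise ratio of a dense linear model have root-$n$ consistent, asymptotically normal estimators. His theorem assumes normal predictors, a known covariance matrix $\Sigma$, and a dimension $d$ proportional to the sample size $n$. We determine when these quantities can be estimated with no information about $\Sigma$ and no bound on $d$, for a class of predictors that contains the normal law and its scale mixtures. The minimax mean squared error is of order $1/\{1+(n-d)_++nv\}$, where $v$ measures the spread of the mixing variable. The normal law, which has $v=0$, is therefore an exception. For every other fixed scale mixture with finite fourth moments, the root-$n$ rate is attainable in every dimension, uniformly over all $\Sigma$. Our estimators do not use the mixing distribution. For $d\ge n$ they are asymptotically normal whenever $nv\to\infty$, and with normal errors they attain the exact local minimax constant. If $dv/n\to\infty$, the estimator of the residual variance is efficient even among procedures that are given $\Sigma$.

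## 1 Introduction

Suppose that the data follow the linear model
$$
y_i=\mathbf x_i^T\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
The predictors $\mathbf x_i\in\mathbb R^d$ are iid with mean zero and positive definite covariance $\Sigma$. The errors are iid and independent of the predictors, with mean zero and variance $\sigma^2$. Write $\mathbf y$ for the vector of outcomes, $X$ for the $n\times d$ matrix of predictors, and $\tau^2=\boldsymbol\beta^T\Sigma\boldsymbol\beta$. The targets are
$$
\theta_1=\sigma^2,\qquad \theta_2=\tau^2,\qquad \theta_0=\tau^2/\sigma^2 .
$$
No sparsity is assumed. Throughout, $\sigma^2$ and $\tau^2$ lie in a fixed compact interval $D\subset(0,\infty)$ with nonempty interior.

When $d<n$, one can use the least squares estimator
$$
\hat\sigma_0^2=\frac{\|(I-H)\mathbf y\|^2}{n-\operatorname{rank}(X)}, \tag{2}
$$
where $H$ projects onto the column space of $X$. Dicker (2012) gave estimators that remain valid for $d\ge n$. For normal data and known $\Sigma$, his estimators of $\sigma^2$ and $\tau^2$ have variance of order $(d+n)/n^2$, and they and their ratio are asymptotically normal when $d/n\to\rho<\infty$. He raised three questions: whether normality can be relaxed, whether a completely general $\Sigma$ can be handled, and which estimators are efficient.

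We treat these questions together. We allow each predictor vector to carry its own random scale $T_i^{1/2}$, and we put
$$
v=\operatorname{Var}\Big(\frac1{1+T_i}\Big),\qquad N=1+(n-d)_++nv. \tag{3}
$$
Theorem 1 shows that $N$ is the effective sample size when $\Sigma$ is arbitrary and unknown. Uniformly consistent estimation is possible if and only if $N\to\infty$. Theorem 2 gives asymptotic normality without knowledge of $\Sigma$, without an upper bound on $d$, and without normal errors. Theorem 3 shows that the limiting variances cannot be improved when $d\ge n$.

For $d\ge n$ these conclusions require $nv\to\infty$, which excludes exactly normal predictors. Theorem 1 shows that this requirement is necessary.

### 1.1 Distributional assumptions

We assume that
$$
\mathbf x_i=T_i^{1/2}\Sigma^{1/2}\mathbf z_i, \tag{4}
$$
where $T_i$, $\mathbf z_i$ and $\epsilon_i$ are independent and unobserved. The law $F$ of $T$ is called the *radial law*. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For a constant $K\ge4$, the conditions are as follows.

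**(A)** $T>0$, $ET=1$, $ET^2\le K$, and $E\epsilon^4\le K\sigma^4$.

**(B)** $E\mathbf z=0$ and $E\mathbf z\mathbf z^T=I$. For every symmetric matrix $B$ and unit vector $\mathbf u$,
$$
\|\mathbf z^TB\mathbf z-\operatorname{tr}B\|_4\le K\|B\|_F,\qquad
|\operatorname{Cov}\{\mathbf z^TB\mathbf z,(\mathbf u^T\mathbf z)^2\}|\le K\|B\|.
$$

Condition (B) is invariant under rotations of $\mathbf z$. It holds, for a suitable $K$, when $\mathbf z$ has independent coordinates with bounded eighth moments. The first inequality is then Lemma B.26 of Bai and Silverstein (2010), and the covariance equals $2\mathbf u^TB\mathbf u+\sum_j(Ez_j^4-3)B_{jj}u_j^2$.

It also holds when $\mathbf z$ is uniform on the sphere of radius $\sqrt d$, which gives the general elliptical distribution. The covariance is then $2(d\,\mathbf u^TB\mathbf u-\operatorname{tr}B)/(d+2)$. The first inequality follows from the normal case by applying Jensen's inequality to the traceless part of $B$.

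If $\mathbf z$ and $\epsilon$ are both normal, we speak of a *normal mixture model*. Our lower bounds use only these models. Dicker's model is the case $T\equiv1$. Other cases include multivariate $t$ predictors with more than four degrees of freedom and contaminated normal predictors.

### 1.2 Correlation among predictors

For known $\Sigma$ and normal predictors, Verzelen and Gassiat (2018) proved that Dicker's rate is optimal for dense signals. Janson, Barber and Candès (2017) constructed confidence intervals, and Dicker and Erdogdu (2016) analyzed a likelihood-based estimator. Kong and Valiant (2018) obtained Dicker's rate under fourth moment conditions. Livne, Azriel and Goldberg (2022) reduced the variance by using a known, possibly non-normal, predictor distribution.

Results for unknown $\Sigma$ are more restrictive.

- Verzelen and Gassiat (2018) showed that consistency fails for $d\ge n^{1+c}$, even if $\Sigma$ is well conditioned.
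- Kong and Valiant (2018) obtained consistent estimators by polynomial approximation, given bounds on the spectrum of $\Sigma$ and on $\|\boldsymbol\beta\|$. They also showed that, without such bounds, estimation is impossible when $n$ is a small multiple of $d$. This is the closest precursor of our lower bound.
- Chen, Liu and Mukherjee (2024) obtained the root-$n$ rate in settings where the sample covariance matrix is invertible.
- Wang and Lin (2026) obtained consistency under a condition that decouples the signal from the spectrum of a similarity matrix.
- For a linear functional of $\boldsymbol\beta$, Lu (2026) showed that the minimax rate is polynomially slower than root-$n$ when $d/n\to\rho>1$, even for well-conditioned $\Sigma$.

These results on unknown $\Sigma$ concern predictors with $T\equiv1$, or the worst case over classes that contain such predictors. We know of no earlier root-$n$ result for $d>n$ that holds for every $\Sigma$ and every direction of $\boldsymbol\beta$.

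### 1.3 Additional remarks

Several of our ingredients are familiar. Identification through heteroskedasticity is a standard idea in econometrics (Rigobon, 2003). Regression of squared outcomes on a variance covariate goes back to Hildreth and Houck (1968), and its efficient two-step version to Amemiya (1977). With known $\Sigma$, the eigenvalues of $X\Sigma^{-1}X^T$ serve as such a covariate in Janson et al. (2017) and in Dicker and Erdogdu (2016).

El Karoui (2009, 2010) emphasized that models like (4) behave differently from the normal model in high dimensions, and used Euclidean norms to estimate the scales. Couillet, Pascal and Silverstein (2015) related Mahalanobis-type distances to the scales. We exchange the roles of two half samples as in Schick (1986). The diffuse prior in our lower bound is an invariance argument of Hunt–Stein type.

### 1.4 Overview of the paper

Section 2.1 defines the estimators. Section 2.2 gives the minimax rate, and Section 2.3 gives asymptotic normality. Section 3 treats efficiency, and Section 4 discusses limitations. All proofs are in the Appendix.

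## 2 Arbitrary unknown $\Sigma$

### 2.1 Motivation and the basic estimators

Let $g=\boldsymbol\beta^T\Sigma^{1/2}\mathbf z/\tau$. Then $y=\tau T^{1/2}g+\epsilon$, so
$$
E(y^2\mid T)=\sigma^2+\tau^2T. \tag{5}
$$
This identity involves neither $d$ nor $\Sigma$. If the $T_i$ were observed, $\sigma^2$ and $\tau^2$ would be the intercept and slope of a simple regression.

The Euclidean norm $\|\mathbf x_i\|^2$ is a poor substitute for $T_i$ when a few eigenvalues dominate $\Sigma$. Instead, we whiten $k$ of the predictors, where $k$ is at most a small fraction of $n$. The whitening need not be consistent. It only has to spread the variance over a number of directions of order $k$.

Fix a sufficiently small constant $\kappa\in(0,1/4]$, depending only on $K$ and specified in Lemma A1. Let $k\le\min(d,\kappa n)$, and let $\mathbf x_i^{(k)}$ consist of the first $k$ coordinates of $\mathbf x_i$. Split the sample into disjoint sets $J_1,J_2$ of size $n_1=\lfloor n/2\rfloor$.

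1. Let $S=\sum_{j\in J_2}\mathbf x_j^{(k)}\mathbf x_j^{(k)T}$. For $i\in J_1$, let $U_i$ be proportional to $\mathbf x_i^{(k)T}S^{-1}\mathbf x_i^{(k)}$, scaled so that the $U_i$ have average one.
2. For $\gamma>0$, consider the weighted least squares problem
$$
\min_{s,t\in\mathbb R}\ \sum_{i\in J_1}\frac{(y_i^2-s-tU_i)^2}{(1+\gamma U_i)^2}. \tag{6}
$$
Solve it with $\gamma=1$, project $s$ and $t$ onto $D$, and call their ratio $\hat\gamma=t/s$.
3. Solve (6) again with $\gamma=\hat\gamma$.
4. Repeat with $J_1$ and $J_2$ exchanged. Average the two solutions from Step 3 to obtain $(\hat\sigma^2,\hat\tau^2)$.

Put $\hat\theta_1=\hat\sigma^2$, $\hat\theta_2=\hat\tau^2$ and $\hat\theta_0=\hat\tau^2/\hat\sigma^2$. Any quantity that is undefined, for example because $S$ is singular, is given an arbitrary fixed value.

### 2.2 Consistency

To cover all pairs $(n,d)$, we let the data choose between $\hat\sigma^2$ and (2). Take $k=\lfloor\kappa n\rfloor$, and let $\hat v$ be the empirical variance of $1/(1+U_i)$ over $J_1$. Use $\hat\sigma_0^2$ if $d<k$ or $n-d\ge\max(1,n\hat v)$, and use $\hat\sigma^2$ otherwise.

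Let $\check\theta_1$ be the projection of the chosen estimator onto $D$. Let $\check\theta_2$ be the projection of $\|\mathbf y\|^2/n-\check\theta_1$ onto $D$, and let $\check\theta_0=\check\theta_2/\check\theta_1$.

**Theorem 1** [Consistency]. *There are constants $0<c<C$, depending only on $K$ and $D$, such that the following hold for all $n,d\ge1$ and $j=0,1,2$.*

*(i) Under (A) and (B), for every positive definite $\Sigma$ and all $\sigma^2,\tau^2\in D$,*
$$
E(\check\theta_j-\theta_j)^2\le\frac{C}{1+(n-d)_++nv}.
$$

*(ii) For every radial law $F$ satisfying (A),*
$$
\inf_{\tilde\theta}\ \sup\ E(\tilde\theta-\theta_j)^2\ge\frac{c}{1+(n-d)_++nv}.
$$
*The infimum is over all estimators, including those that use $F$. The supremum is over normal mixture models with radial law $F$, arbitrary $\Sigma$, and $\sigma^2,\tau^2\in D$.*

*Remark 1.* Fix $F$ and let $d/n\to\rho\in[0,\infty]$. In the normal mixture model, mean squared error $O(1/n)$ is attainable without information on $\Sigma$ if and only if $F$ is nondegenerate or $\rho<1$. Thus the covariance information in Dicker's theorem is needed for the root-$n$ rate in just one case: exactly normal predictors with $\rho\ge1$.

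*Remark 2.* The law $F$ may approach a point mass as $n$ grows. If $T=1\pm\delta$ with equal probabilities and $\delta\le1/2$, then $v\asymp\delta^2$. For $d\ge n$, consistency is then possible precisely when $\sqrt n\,\delta\to\infty$. If instead $T$ takes two values in a fixed ratio, one of them with probability $\pi\le1/2$, then $v\asymp\pi$ and the condition is $n\pi\to\infty$.

### 2.3 Asymptotic normality

Define
$$
q=\frac{\sigma^2}{\sigma^2+\tau^2T},\qquad \mu=Eq,\qquad w=\operatorname{Var}(q),\qquad \eta=\frac{y^2}{\sigma^2+\tau^2T}-1 .
$$
The influence functions and their variances are
$$
\phi_j=\eta\Big(a_j+b_j\frac{q-\mu}{w}\Big)+r_j(T-1),\qquad \psi_j^2=E\phi_j^2, \tag{7}
$$
where
$$
(a_j,b_j,r_j)=
\begin{cases}
\sigma^2\,(1,\ 1-\mu,\ 0), & j=1,\\
\tau^2\,(1,\ -\mu,\ 1), & j=2,\\
(\tau^2/\sigma^2)\,(0,\ -1,\ 1), & j=0.
\end{cases}
$$

In the next theorem every part of the model may vary with $n$. We use one further condition.

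**(C)** The variables $T^2$ and $\epsilon^4$ are uniformly integrable along the sequence of models, and $\operatorname{Var}(g^2)$ and $\operatorname{Var}(\epsilon^2/\sigma^2)$ are at least $1/K$.

**Theorem 2** [Asymptotic normality]. *Suppose that (A)–(C) hold, that $\sigma^2,\tau^2\in D$, and that $k\le\min(d,\kappa n)$ satisfies $k^2v/n\to\infty$. Then $\psi_j^2\asymp1/v$ and, for every sequence of positive definite matrices $\Sigma$,*
$$
\sqrt n\,\frac{\hat\theta_j-\theta_j}{\psi_j}\rightsquigarrow N(0,1),\qquad j=0,1,2.
$$

*Remark 1.* If $d\ge\kappa n$ and $k=\lfloor\kappa n\rfloor$, the condition on $k$ reduces to $nv\to\infty$. For $d\ge n$, this is the whole region in which Theorem 1 permits consistent estimation.

*Example 1* (Normal mixture models). Here $\eta+1$ is $\chi_1^2$ and independent of $T$. Hence
$$
\begin{aligned}
\psi_1^2&=2\sigma^4\Big\{1+\frac{(1-\mu)^2}{w}\Big\},\\
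\psi_2^2&=\tau^4\Big\{2+\frac{2\mu^2}{w}+\operatorname{Var}(T)\Big\},\\
\psi_0^2&=\frac{\tau^4}{\sigma^4}\Big\{\frac2w+\operatorname{Var}(T)\Big\}.
\end{aligned} \tag{8}
$$
Estimate $\mu$ and $w$ by the empirical mean and variance of $1/(1+\hat\gamma U_i)$, and $\operatorname{Var}(T)$ by the empirical variance of the $U_i$. The proof of Theorem 2 shows that the plug-in estimates satisfy $\hat\psi_j/\psi_j\to1$ in probability. This yields asymptotically valid confidence intervals.

Since Theorem 2 holds along every sequence of models, it gives the following uniform statement, in which no tuning constant depends on $F$.

**Corollary 1.** *Consider normal mixture models with a fixed nondegenerate radial law satisfying $ET^2<\infty$. Suppose that $d/\sqrt n\to\infty$, and take $k=\min(d,\lfloor n^{3/4}\rfloor)$. Then, with $\psi_j$ as in (8),*
$$
\sup_{\Sigma,\boldsymbol\beta,\sigma^2:\ \sigma^2,\tau^2\in D}\ \sup_{x\in\mathbb R}
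\Big|P\Big(\sqrt n\,\frac{\hat\theta_j-\theta_j}{\psi_j}\le x\Big)-\Phi(x)\Big|\to0,\qquad j=0,1,2.
$$

*Example 2* (Two scales). Let $T$ equal $1/2$ or $3/2$ with equal probabilities, and let $\sigma^2=\tau^2=1$. Then $\mu=8/15$, $w=4/225$ and $\psi_1^2=26.5$, whatever the values of $\rho$ and $\Sigma$. For comparison, Dicker's estimator with normal predictors and known $\Sigma$ has limiting variance $8\rho+4$, which is larger once $\rho\ge3$.

## 3 Efficiency

Fix $\sigma^2,\tau^2$ in the interior of $D$. Let $F=F_n$ satisfy (A), with $T^2$ uniformly integrable and $nv\to\infty$. Put $\delta_n=(nv)^{-1/8}$.

Let $\mathcal N_n$ be the set of normal mixture models with the following properties:

- the covariance matrix is arbitrary;
- the residual variance and signal strength are within $\delta_n$ of $\sigma^2$ and $\tau^2$;
- the radial law is that of $T'/ET'$, where $T'$ has a density with respect to $F$ taking values in $[1-\delta_n,1+\delta_n]$.

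Let $\mathcal N_n^I$ be the subset in which the covariance is $I$ and the radial law is $F$. For a model $P$, write $\theta_j(P)$ for its value of the target.

**Theorem 3** [Efficiency]. *Let $\ell\ge0$ be bounded, continuous, even, and nondecreasing on $[0,\infty)$. Let $Z\sim N(0,1)$, and let $\psi_j$ be given by (8) at $(\sigma^2,\tau^2,F)$.*

*(i) If $(n-d)_+=o(nv)$, then for $j=0,1,2$,*
$$
\lim_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal N_n}
E_P\,\ell\Big\{\sqrt n\,\frac{\tilde\theta-\theta_j(P)}{\psi_j}\Big\}=E\ell(Z).
$$

*(ii) If $dv/n\to\infty$, the same identity holds for $j=1$ with $\mathcal N_n^I$ in place of $\mathcal N_n$.*

*In both cases the limit is attained by $\hat\theta_j$ with $k=\lfloor\kappa n\rfloor$.*

*Remark 1.* Part (i) covers every $d\ge n$. For a fixed nondegenerate $F$, it also covers $d/n\to1$.

*Remark 2.* In the setting of part (ii), knowing both $\Sigma$ and $F$ gives no asymptotic advantage in estimating $\sigma^2$. The variance $\psi_1^2/n\asymp1/(nv)$ is then of smaller order than the bound $(d+n)/n^2$ for the known-covariance estimators of Dicker (2012) and Kong and Valiant (2018).

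## 4 Discussion

Variation in the scale of the predictors separates signal from noise, and this source of information does not weaken as $d$ grows or as $\Sigma$ becomes ill conditioned. The method relies on (5). It can be biased if the error variance depends on $T$, or if different groups of predictors have different scale variables.

Three matters remain open here. First, the lower bounds in Theorem 1(ii) and Theorem 3(i) use ill-conditioned covariance matrices, and smaller risks may be possible when the spectrum is restricted. Second, when $n-d$ is of order $nv$ or larger, we determine the minimax rate but not the constant. Third, Theorem 2 gives no rate of convergence to normality, whereas Dicker obtained total variation bounds in his setting.

## Appendix

Constants $c,C$, and the constants implied by $\lesssim$ and $\asymp$, depend only on $K$ and $D$. In proving upper bounds we may assume that $n$ exceeds such a constant, since $N\le3n$ and the errors in Theorem 1 are bounded.

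### Preliminary results

The Paley–Zygmund inequality gives $\pi_0:=P(T\ge1/2)\ge1/(4K)$. Fix a compact interval $G\subset(0,\infty)$ that contains $t/(sx)$ for all $s,t\in D$ and $x\in[1/2,2]$. For $\gamma\in G$, put
$$
q_\gamma=\frac1{1+\gamma T},\qquad \mu_\gamma=Eq_\gamma .
$$
The variable $q$ of Section 2.3 corresponds to $\gamma_*=\tau^2/\sigma^2$. Jensen's inequality and the bound on $\pi_0$ give $c\le\mu_\gamma\le1-c$.

If $T'$ is an independent copy of $T$, then
$$
\operatorname{Var}(q_\gamma)=\frac12E\Big\{\frac{\gamma(T-T')}{(1+\gamma T)(1+\gamma T')}\Big\}^2. \tag{9}
$$
The logarithm of $\gamma/\{(1+\gamma T)(1+\gamma T')\}$ has derivative in $[-1,1]$ with respect to $\log\gamma$. Hence
$$
\operatorname{Var}(q_\gamma)\le\max(\gamma/\gamma',\gamma'/\gamma)^2\operatorname{Var}(q_{\gamma'}). \tag{10}
$$
This holds for any distribution of $T$, including an empirical one. In particular, $\operatorname{Var}(q_\gamma)\asymp v$ on $G$, and $w\asymp v$.

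We use the following published result.

**Theorem A1** [Oliveira, 2016, Theorem 1.1]. *Let $\mathbf v_1,\dots,\mathbf v_m\in\mathbb R^k$ be iid with $E\mathbf v\mathbf v^T=\Psi$. Suppose that $E(\mathbf u^T\mathbf v)^4\le h^2(\mathbf u^T\Psi\mathbf u)^2$ for all $\mathbf u$. There is an absolute constant $C_0$ such that, with probability at least $1-\delta$,*
$$
\frac1m\sum_{j=1}^m\mathbf v_j\mathbf v_j^T\succeq\Big\{1-C_0h\sqrt{\frac{k+2\log(2/\delta)}m}\Big\}\Psi .
$$

**Lemma A1.** *If $\kappa$ is sufficiently small, the following holds on an event that is determined by $J_2$ and has probability at least $1-C/n$. The matrix $S$ is invertible, and $(U_i)_{i\in J_1}$ is proportional to $(T_i\mathbf z_i^TB\mathbf z_i)_{i\in J_1}$. Here $B$ is determined by $J_2$ and satisfies*
$$
B\succeq0,\qquad \operatorname{tr}B=1,\qquad \|B\|_F^2\le\|B\|\le C/k .
$$

*Proof.* Let $\Sigma_k$ be the covariance of $\mathbf x^{(k)}$. Then $\mathbf x^{(k)}=T^{1/2}\Sigma_k^{1/2}O^T\mathbf z$ for a deterministic $d\times k$ matrix $O$ with orthonormal columns. Put $S_0=\sum_{j\in J_2}T_jO^T\mathbf z_j\mathbf z_j^TO$. The matrix $\Sigma_k$ cancels:
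$$
\mathbf x_i^{(k)T}S^{-1}\mathbf x_i^{(k)}=T_i\mathbf z_i^TOS_0^{-1}O^T\mathbf z_i .
$$
We take $B=OS_0^{-1}O^T/\operatorname{tr}(S_0^{-1})$.

Condition (B) gives $\|(\mathbf u^T\mathbf z)^2\|_4\le1+K$ for unit vectors $\mathbf u$. So Theorem A1 applies to $\mathbf v_j=1\{T_j\ge1/2\}O^T\mathbf z_j$, with $\Psi=\pi_0I$ and $h=(1+K)/\sqrt{\pi_0}$. Take $\delta=1/n$. Choose $\kappa$ so that the factor in braces is at least $1/2$ for large $n$, even if $K$ is replaced by $2K$. Then
$$
S_0\succeq\tfrac12\sum_{j\in J_2}\mathbf v_j\mathbf v_j^T\succeq\tfrac14\pi_0n_1I .
$$

The variable $\operatorname{tr}S_0$ has mean $n_1k$ and variance at most $Cnk^2$. It is therefore at most $2n_1k$ with probability at least $1-C/n$. In that case $\operatorname{tr}(S_0^{-1})\ge k^2/\operatorname{tr}S_0\ge k/(2n_1)$, and so $\|B\|\le8/(\pi_0k)$. ∎

In analyzing the fit on $J_1$, we condition on $J_2$ and work on the event of Lemma A1. All bounds are uniform on this event. A bar denotes an average over $J_1$, and $\widehat{\operatorname{Var}}$ and $\widehat{\operatorname{Cov}}$ denote the corresponding empirical moments.

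Let $W=\mathbf z^TB\mathbf z$ and $\omega=\max(W,1/2)-1$. Then
$$
\omega\ge-\tfrac12,\qquad |\omega|\le|W-1|,\qquad 0\le\omega-(W-1)\le2(W-1)^2 .
$$
Condition (B), Lemma A1 and the Cauchy–Schwarz inequality give
$$
\|\omega\|_4^2+|E\omega|+|E\omega g^2|\lesssim1/k,\qquad P(W<1/2)\lesssim1/k^2. \tag{11}
$$

Put $V=T(1+\omega)$. Let $\Omega$ be the event that $W_i\ge1/2$ for all $i\in J_1$ and that $\bar V\in[1/2,2]$. By (11) and Chebyshev's inequality,
$$
P(\Omega^c)\lesssim n/k^2. \tag{12}
$$
On $\Omega$ we have $U_i=V_i/\bar V$. Let $(s_\gamma,t_\gamma)$ solve (6) with $V_i$ in place of $U_i$. Then, on $\Omega$, the solution of (6) itself is
$$
\big(s_{\gamma/\bar V},\ \bar V\,t_{\gamma/\bar V}\big). \tag{13}
$$
In both fits the argument $\gamma/\bar V$ lies in $G$.

For each observation, define
$$
p_\gamma=\frac1{1+\gamma V},\qquad
e_\gamma=p_\gamma(y^2-\sigma^2-\tau^2V),\qquad
\xi_\gamma=q_\gamma(y^2-\sigma^2-\tau^2T).
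$$
Since $Vp_\gamma=(1-p_\gamma)/\gamma$, the weighted residual at $(s,t)$ equals
$$
e_\gamma-(s-\sigma^2)p_\gamma-(t-\tau^2)(1-p_\gamma)/\gamma .
$$
The problem is therefore a simple regression of $e_\gamma$ on $p_\gamma$. Evaluating the fitted line at $p_\gamma=1$ and at $p_\gamma=0$ gives
$$
\begin{aligned}
s_\gamma-\sigma^2&=\bar e_\gamma+(1-\bar p_\gamma)\frac{\widehat{\operatorname{Cov}}(e_\gamma,p_\gamma)}{\widehat{\operatorname{Var}}(p_\gamma)},\\
\frac{t_\gamma-\tau^2}{\gamma}&=\bar e_\gamma-\bar p_\gamma\frac{\widehat{\operatorname{Cov}}(e_\gamma,p_\gamma)}{\widehat{\operatorname{Var}}(p_\gamma)}.
\end{aligned} \tag{14}
$$

Let $\Gamma_\gamma$ be the average of $\xi_\gamma(q_\gamma-\mu_\gamma)$ over $J_1$, and let
$$
R=\sup_{\gamma\in G}\max\big\{|\bar p_\gamma-\bar q_\gamma|,\ |\bar e_\gamma-\bar\xi_\gamma|,\ |\overline{e_\gamma p_\gamma}-\overline{\xi_\gamma q_\gamma}|\big\}.
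$$
Since $0<p_\gamma\le1$ and $\widehat{\operatorname{Cov}}(\xi_\gamma,q_\gamma)=\Gamma_\gamma-\bar\xi_\gamma(\bar q_\gamma-\mu_\gamma)$,
$$
|\widehat{\operatorname{Cov}}(e_\gamma,p_\gamma)-\Gamma_\gamma|\le(2+|\bar\xi_\gamma|)R+|\bar\xi_\gamma|\,|\bar q_\gamma-\mu_\gamma|. \tag{15}
$$

Each scale is estimated with relative error of order $k^{-1/2}$. The main point of the next lemma is that these errors change the relevant averages only by order $1/k$.

**Lemma A2.** *With suprema and infima taken over $\gamma\in G$, the following hold.*

*(i) $\|R\|_2\lesssim1/k$.*

*(ii) $\|\sup|\bar\xi_\gamma|\|_2\lesssim n^{-1/2}$ and $\|\sup|\Gamma_\gamma|\|_2+\|\sup|\bar q_\gamma-\mu_\gamma|\|_2\lesssim\sqrt{v/n}$.*

*(iii) $P\{\inf\widehat{\operatorname{Var}}(p_\gamma)<cv\}\lesssim1/(kv)$.*

*(iv) Suppose that $kv\to\infty$ and that $\gamma_n\in G$ is random, with $\gamma_n-\gamma_*=o_P(1)$. Then*
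$$
\bar\xi_{\gamma_n}-\bar\xi_{\gamma_*}=o_P(n^{-1/2}),\qquad
\Gamma_{\gamma_n}-\Gamma_{\gamma_*}=o_P(\sqrt{v/n}),\qquad
\widehat{\operatorname{Var}}(p_{\gamma_n})/w=1+o_P(1).
$$

*Proof.* Write $\partial$ for differentiation in $\gamma$. For a continuously differentiable process $Y_\gamma$, the fundamental theorem of calculus gives
$$
\big\|\sup|Y_\gamma|\big\|_2\lesssim\sup\big(\|Y_\gamma\|_2+\|\partial Y_\gamma\|_2\big),\qquad
|Y_\gamma-Y_{\gamma'}|^2\le|\gamma-\gamma'|\int_G(\partial Y)^2. \tag{16}
$$

Put $\alpha=1-q_\gamma$ and $L=1+g^2+\epsilon^2$. We have
$$
\xi_\gamma=q_\gamma\{\tau^2T(g^2-1)+2\tau T^{1/2}g\epsilon+\epsilon^2-\sigma^2\}.
$$
It follows that $E(\xi_\gamma\mid T)=0$ and $|\xi_\gamma|\lesssim L$. Also,
$$
\partial\xi_\gamma=-\alpha\xi_\gamma/\gamma,\qquad \partial q_\gamma=-q_\gamma(1-q_\gamma)/\gamma .
$$
By (11), the bound $\|g^2\|_4\le1+K$, and the independence of $T$, $\mathbf z$ and $\epsilon$,
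$$
E(L^2\omega^2)\lesssim1/k,\qquad
|E(\omega\xi_\gamma\mid T)|=\tau^2Tq_\gamma|E\omega(g^2-1)|\lesssim1/k. \tag{17}
$$

(i) Let $\chi=\alpha\omega/(1+\alpha\omega)$. Since $p_\gamma=q_\gamma(1-\chi)$, direct substitution gives
$$
\begin{aligned}
p_\gamma-q_\gamma&=-q_\gamma\chi,\\
e_\gamma-\xi_\gamma&=-\chi(\xi_\gamma+\tau^2/\gamma),\\
e_\gamma p_\gamma-\xi_\gamma q_\gamma&=-q_\gamma\chi(2\xi_\gamma+\tau^2/\gamma)+q_\gamma\chi^2(\xi_\gamma+\tau^2/\gamma).
\end{aligned}
$$
Because $\alpha\omega\ge-1/2$,
$$
|\chi|\le\min(1,2|\omega|),\quad |\partial\chi|\lesssim|\omega|,\quad
\chi=\alpha\omega+O(\omega^2),\quad \partial\chi=(\partial\alpha)\omega+O(\omega^2).
$$

Let $\Delta$ be any of the three differences above, or its derivative in $\gamma$. These bounds imply
$$
|\Delta|\lesssim L|\omega|,\qquad \Delta=\omega(f_1+f_2\xi_\gamma)+O(L\omega^2),
$$
where $f_1,f_2$ are bounded functions of $(\gamma,T)$. By (11) and (17), both $|E\Delta|$ and $E\Delta^2$ are $O(1/k)$. Thus $\|\bar\Delta\|_2\lesssim1/k+(nk)^{-1/2}\lesssim1/k$. Now apply (16).

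(ii) The three processes and their derivatives are averages of centered iid variables. The derivative $\partial q_\gamma$ is a Lipschitz function of $q_\gamma$, so its variance is $O(v)$. The conditional second moments of $\xi_\gamma$ and $\partial\xi_\gamma$ given $T$ are bounded. The summands and their derivatives therefore have variance $O(1)$ for $\bar\xi_\gamma$, and variance $O(v)$ for the other two processes. Apply (16).

(iii) Since $|q-\mu|\le1$, we have $E(q-\mu)^4\le w$ and $E(\bar q-\mu)^4\le w/n_1$. Therefore
$$
E\{\widehat{\operatorname{Var}}(q)-w\}^2\lesssim v/n. \tag{18}
$$
The triangle inequality gives
$$
\sup\big|\widehat{\operatorname{Var}}(p_\gamma)^{1/2}-\widehat{\operatorname{Var}}(q_\gamma)^{1/2}\big|^2\le4\,\overline{\omega^2},
\qquad E\,\overline{\omega^2}\lesssim1/k. \tag{19}
$$
Combine (18), (19), the empirical version of (10), and Markov's inequality.

(iv) The first two claims follow from the second inequality in (16) and the derivative bounds in part (ii). The third follows from (10), (18) and (19). ∎

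### Proof of Theorem 1(i)

Suppose first that $d\ge k$ and $nv\ge1$. Recall that $k\asymp n$. By Lemma A1, (12) and Lemma A2, there is an event of probability at least $1-C/(nv)$ on which $\Omega$ holds, $\sup|\bar\xi_\gamma|\le1$, and $\inf\widehat{\operatorname{Var}}(p_\gamma)\ge cv$. On that event, (14) and (15) give
$$
\sup|s_\gamma-\sigma^2|\lesssim\sup|\bar\xi_\gamma|+\frac{\sup|\Gamma_\gamma|+\sup|\bar q_\gamma-\mu_\gamma|+R}{v}.
$$
The right side has second moment $O\{1/(nv)\}$. The same argument applies to the other half sample.

The projection of $\hat\sigma^2$ onto $D$ has bounded error, so its risk is $O\{1/(1+nv)\}$. This bound is trivial if $nv<1$.

Put $m_0=(n-d)_+$. If $m_0\ge1$, then given $X$ the estimator $\hat\sigma_0^2$ is unbiased, with variance at most $(K+2)\sigma^4/m_0$. This settles the case $d<k$, where $m_0\asymp N$.

For $d\ge k$ we check the selection rule. If $m_0=0$, the rule always uses $\hat\sigma^2$. If $m_0\ge1$, fix a large constant $C_1$, take $c$ from Lemma A2(iii), and consider three cases.

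- If $m_0<cnv$, then $N\asymp1+nv$. Least squares is selected only if $\hat v<cv$, which has probability $O(1/N)$.
- If $cnv\le m_0\le C_1(1+nv)$, both projected estimators have risk $O(1/N)$.
- If $m_0>C_1(1+nv)$, then $N\asymp m_0$. Outside an event of probability $O(1/n)$, (10) and (19) give
$$
n\hat v\le C\sum_{i\in J_1}\{(q_{1,i}-\mu_1)^2+\omega_i^2\},
$$
where $q_{1,i}=1/(1+T_i)$. The right side has mean and variance $O(1+nv)$. For large $C_1$, Chebyshev's inequality shows that least squares is selected except with probability $O(1/N)$.

Thus $E(\check\theta_1-\theta_1)^2\lesssim1/N$. The other two bounds follow because $\operatorname{Var}(\|\mathbf y\|^2/n)\lesssim1/n\lesssim1/N$ and the ratio is Lipschitz on $D^2$. ∎

### Proof of Theorem 2

The hypothesis implies $kv\to\infty$, $n/k^2\to0$ and $1/k=o(\sqrt{v/n})$. By (13)–(15) and Lemma A2, the pilot fit is consistent. Hence $\gamma_n=\hat\gamma/\bar V$ satisfies $\gamma_n-\gamma_*=o_P(1)$.

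Now $\xi_{\gamma_*}=\sigma^2\eta$. At $\gamma=\gamma_n$, Lemma A2 and (15) give
$$
\bar e_\gamma=\sigma^2\bar\eta+o_P(n^{-1/2}),\qquad \bar p_\gamma=\mu+o_P(1),
$$
$$
\frac{\widehat{\operatorname{Cov}}(e_\gamma,p_\gamma)}{\widehat{\operatorname{Var}}(p_\gamma)}
=\frac{\sigma^2}{w}\,\overline{\eta(q-\mu)}+o_P\{(nv)^{-1/2}\}.
$$
Also $\bar V=\bar T+O_P(1/k)$ by (11). Substitute these expansions in (13) and (14), and average the two halves. For $j=1,2$ this gives
$$
\hat\theta_j-\theta_j=\frac1{2n_1}\sum_{i\in J_1\cup J_2}\phi_{j,i}+o_P\{(nv)^{-1/2}\}. \tag{20}
$$
A Taylor expansion of the ratio has remainder $O_P\{1/(nv)\}$, so (20) also holds for $j=0$.

We have $E(\eta\mid T)=0$ and
$$
E(\eta^2\mid T)=(1-q)^2\operatorname{Var}(g^2)+4q(1-q)+q^2\operatorname{Var}(\epsilon^2/\sigma^2)\asymp1 .
$$
The two terms of $\phi_j$ in (7) are uncorrelated, and $|b_j|\asymp1$. It follows that $\psi_j^2\asymp1/w\asymp1/v$.

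It remains to check Lindeberg's condition, which may be done separately for the two terms.

The first term is bounded by $C|\eta|/v$. It can exceed $\delta\sqrt n\,\psi_j$ only if $|\eta|>c\delta\sqrt{nv}$. Now $|\eta|\lesssim L$, where $L=1+g^2+\epsilon^2$ is independent of $T$ and $L^2$ is uniformly integrable. The Lindeberg ratio for this term is therefore at most
$$
C\,E\big(L^2;\ L>c\delta\sqrt{nv}\big)\to0 .
$$
The second term is handled by the uniform integrability of $T^2$. The central limit theorem and (20) prove the theorem.

For the claim in Example 1, we have already shown that the estimate of $\mu$ is consistent and that the estimate of $w$ is ratio-consistent. Uniform integrability gives $\overline{T^2}-ET^2=o_P(1)$, and (11) gives $E(V-T)^2\to0$. Hence the estimate of $\operatorname{Var}(T)$ is consistent as well. ∎

### A reduced experiment

Both lower bounds rest on the following construction. Let $l=\min(d-1,n)$ and $m=n-l\le1+(n-d)_+$. Let $\Lambda=\operatorname{diag}(T_i^{1/2})$, where for now $ET$ need not equal one.

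Let $Z_0$ be an $n\times l$ standard normal matrix, and let $\Pi$ project onto its column space. Let $\mathbf g,\mathbf e\sim N(0,I_n)$. All of these are independent of each other and of the $T_i$. For parameters $s,t>0$, the experiment $\mathcal E$ consists of observing
$$
\Lambda,\qquad Z_0,\qquad \mathbf g_\perp=(I-\Pi)\mathbf g,\qquad \mathbf y=\sqrt t\,\Lambda\mathbf g+\sqrt s\,\mathbf e .
$$

**Lemma A3.** *Consider any collection of values of $s$, $t$ and the law of $T$. For bounded losses, every minimax lower bound in $\mathcal E$ is also a lower bound over the corresponding normal mixture models. These are the models with arbitrary $\Sigma$, residual variance $s$, signal strength $tET$, and radial law that of $T/ET$.*

*Proof.* For $\mathbf f\in\mathbb R^l$, let
$$
X=\Lambda\,(Z_0,\ \mathbf g+Z_0\mathbf f,\ Z_1),\qquad
\boldsymbol\beta=\sqrt t\,(-\mathbf f^T,1,\mathbf 0^T)^T,
$$
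where $Z_1$ consists of $d-l-1$ further independent standard normal columns. The rows of $X$ are iid normal scale mixtures with nonsingular covariance, and $X\boldsymbol\beta=\sqrt t\,\Lambda\mathbf g$. So each $\mathbf f$ gives a model of the stated kind.

Write $\mathbf g=\mathbf g_\perp+Z_0\mathbf f_0$, where $\mathbf f_0=(Z_0^TZ_0)^{-1}Z_0^T\mathbf g$. Column $l+1$ of $X$ is then $\Lambda\{\mathbf g_\perp+Z_0(\mathbf f+\mathbf f_0)\}$.

Give $\mathbf f$ the prior $N(0,A^2I_l)$, and condition on all other variables. Replacing $\mathbf f+\mathbf f_0$ by $\mathbf f$ changes the law of $(X,\mathbf y)$ by at most $E\min(1,\|\mathbf f_0\|/A)$ in total variation. This bound tends to zero as $A\to\infty$, and it does not depend on $s$, $t$ or the law of $T$.

After the replacement, $(X,\mathbf y)$ is a function of the observation in $\mathcal E$ and of the independent variables $(\mathbf f,Z_1)$. Any regression estimator therefore yields a randomized estimator in $\mathcal E$ whose maximal risk exceeds its own by an arbitrarily small amount. ∎

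In $\mathcal E$, the conditional law of $\mathbf y$ given the other observations is
$$
N(\sqrt t\,\mathbf a,\ sI+tM),\qquad \mathbf a=\Lambda\mathbf g_\perp,\qquad M=\Lambda\Pi\Lambda. \tag{21}
$$
Under (A), the independence of $\Lambda$ and $\Pi$ gives
$$
E\|\mathbf a\|^2=m,\qquad
E\|M-\Lambda^2\|_F^2=\sum_{i,i'}E(T_iT_{i'})\,E\{(I-\Pi)_{ii'}\}^2\le Km. \tag{22}
$$

Put $\Xi=\sigma^2I+\tau^2M$ and $Q=\sigma^2\Xi^{-1}$, so that $0\preceq Q\preceq I$. The resolvent identity gives
$$
\|Q-\operatorname{diag}(q_i)\|_F\le(\tau^2/\sigma^2)\|M-\Lambda^2\|_F, \tag{23}
$$
where $q_i=\sigma^2/(\sigma^2+\tau^2T_i)$.

We parametrize perturbations of $(\sigma^2,\tau^2,F)$ by
$$
s=\sigma^2\{1+h_1+(1-\mu)h_2\},\qquad t=\tau^2(1+h_1-\mu h_2),\qquad ET=1+h_3. \tag{24}
$$
The target $\theta_j$ then changes by
$$
a_jh_1+b_jh_2+r_jh_3+O(h_1^2+h_2^2+h_3^2). \tag{25}
$$
The vector $\boldsymbol\zeta=\Xi^{-1/2}(\mathbf y-\tau\mathbf a)$ has conditional law $N(\boldsymbol\nu,I+A_h)$, where
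$$
A_h=h_1I+h_2(Q-\mu I),\qquad \|\boldsymbol\nu\|\lesssim(|h_1|+|h_2|)\|\mathbf a\|. \tag{26}
$$

### Proof of Theorem 1(ii)

Estimators may be projected onto the range of $\theta_j$, so the loss is bounded and Lemma A3 applies. Take $\sigma^2=\tau^2$ to be the midpoint of $D$. Keep $F$ fixed, and let $h_1=h_3=0$ and $h_2=\delta/\sqrt N$ for a small constant $\delta>0$. Then $s,t\in D$ and $\|A_h\|\le1/2$.

By (22), (23) and (26), the Kullback–Leibler divergence between the perturbed and unperturbed laws in $\mathcal E$ is
$$
\begin{aligned}
\tfrac12E\{\operatorname{tr}A_h-\log\det(I+A_h)+\|\boldsymbol\nu\|^2\}
&\le\tfrac12E(\|A_h\|_F^2+\|\boldsymbol\nu\|^2)\\
&\lesssim h_2^2(nv+m)\le\delta^2 .
\end{aligned}
$$
For small $\delta$, Pinsker's inequality bounds the total variation distance by $1/2$. By (25) and $|b_j|\asymp1$, the two values of $\theta_j$ differ by at least $c\delta/\sqrt N$. Le Cam's two-point argument gives the result. ∎

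### Proof of Theorem 3

*Attainment.* Take any sequence of models in $\mathcal N_n$. For large $n$ they satisfy (A) with $2K$ in place of $K$, and they satisfy (B) and (C).

By (9) and (10), their values of $v$ and $w$ are $1+o(1)$ times those of the central model. Their values of $\mu$ and $\operatorname{Var}(T)$ differ from the central ones by $o(1)$. So their variances (8) equal $\psi_j^2\{1+o(1)\}$. In both parts of the theorem, $d\ge\lfloor\kappa n\rfloor$ for large $n$. Theorem 2 now shows that the maximal risk of $\hat\theta_j$ tends to $E\ell(Z)$.

*Lower bound in (i).* We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each $\lambda\in\mathbb R$ and under $P_{n,0}$,
$$
\log\frac{dP_{n,\lambda}}{dP_{n,0}}=\lambda\Delta_n-\frac{\lambda^2}2+o_P(1),\qquad \Delta_n\rightsquigarrow N(0,1). \tag{27}
$$
Suppose also that $\sqrt n\{\theta_j(P_{n,\lambda})-\theta_j(P_{n,0})\}/\psi_j\to\lambda$. Then, for any sequence of estimators, the supremum over finite sets of $\lambda$ of the lower limit of the maximal risk is at least $E\ell(Z)$.

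By Lemma A3, it suffices to construct such a family in $\mathcal E$. Let $\tilde T=\min(T,n^{1/4})-E\min(T,n^{1/4})$. By uniform integrability, both $E\tilde T^2$ and $ET\tilde T$ equal $\operatorname{Var}(T)+o(1)$. In (24), take
$$
h_1=\frac{2\lambda a_j}{\sqrt n\,\psi_j},\qquad h_2=\frac{2\lambda b_j}{\sqrt n\,\psi_jw},
$$
and give $T$ the density $1+\lambda r_j\tilde T/(\sqrt n\,\psi_j)$ with respect to $F$. Then
$$
h_3=\frac{\lambda r_j\{\operatorname{Var}(T)+o(1)\}}{\sqrt n\,\psi_j}.
$$

For fixed $\lambda$, all three $h_i$ are $O\{(nv)^{-1/2}\}$, and the density is $1+O(n^{-1/4})$. The corresponding regression models therefore belong to $\mathcal N_n$ for large $n$. Moreover,
$$
\psi_j^2=2a_j^2+2b_j^2/w+r_j^2\operatorname{Var}(T), \tag{28}
$$
so (25) shows that the target changes by $\{\lambda+o(1)\}\psi_j/\sqrt n$, as required.

To verify (27), write $A_h=\lambda A_*$. Then $\|A_*\|\lesssim(nv)^{-1/2}$. Since $m=o(nv)$, (22) and (26) give $\|\boldsymbol\nu\|=o_P(1)$.

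By (22) and (23), replacing $Q$ by $\operatorname{diag}(q_i)$ changes $A_*$ by $o_P(1)$ in Frobenius norm. After this replacement, $\|A_*\|_F^2$ is a sum of independent terms, each $O\{1/(nv)\}$, with bounded total mean. Hence
$$
\tfrac12\|A_*\|_F^2=\frac{2a_j^2+2b_j^2/w}{\psi_j^2}+o_P(1). \tag{29}
$$

Under $P_{n,0}$, the vector $\boldsymbol\zeta$ is standard normal and independent of the conditioning variables. Expand $\log\det(I+A_h)$ and $(I+A_h)^{-1}$ to second order. The conditional log likelihood ratio of $\mathbf y$ becomes
$$
\frac\lambda2(\boldsymbol\zeta^TA_*\boldsymbol\zeta-\operatorname{tr}A_*)-\frac{\lambda^2}4\|A_*\|_F^2+o_P(1).
$$
The log likelihood ratio of the $T_i$ is
$$
\frac{\lambda r_j}{\sqrt n\,\psi_j}\sum_{i=1}^n\tilde T_i-\frac{\lambda^2r_j^2\operatorname{Var}(T)}{2\psi_j^2}+o_P(1).
$$
By (28) and (29), their sum has the form (27), with
$$
\Delta_n=\tfrac12(\boldsymbol\zeta^TA_*\boldsymbol\zeta-\operatorname{tr}A_*)+\frac{r_j}{\sqrt n\,\psi_j}\sum_{i=1}^n\tilde T_i .
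$$

Since $\|A_*\|\to0$, the first term has conditional characteristic function $\exp(-x^2\|A_*\|_F^2/4)+o_P(1)$. The second term is a function of the conditioning variables, and it is a sum of centered iid variables bounded by $O(n^{-1/4})$. By (28) and (29), $\Delta_n\rightsquigarrow N(0,1)$. This proves (i).

*Lower bound in (ii).* Here $r_1=0$, so $F$ is not perturbed. Let $\Sigma=I$, so that $X=\Lambda\tilde Z$ for an $n\times d$ standard normal matrix $\tilde Z$. Reveal $\Lambda$ to the statistician, and give $\boldsymbol\beta$ the prior $N(0,tI/d)$, with $s$ and $t$ as above.

Then (21) holds with $\mathbf a=0$ and $M=\Lambda\tilde Z\tilde Z^T\Lambda/d$. Furthermore,
$$
E\|M-\Lambda^2\|_F^2\le Kn(n+1)/d=o(nv).
$$
The verification of (27) therefore applies unchanged.

Under each prior, $\|\boldsymbol\beta\|^2=t+O_P(d^{-1/2})$, so the prior probability of $\mathcal N_n^I$ tends to one. The target $s$ does not depend on $\boldsymbol\beta$, and $\ell$ is bounded. The lower bound for these mixtures is thus also a lower bound over $\mathcal N_n^I$. ∎
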